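# Analyzing Preference Transfer via Surplus and Deficit: A Short Proof of the Guarantees for Pretender

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret guarantees of Pretender, Sato's algorithm for transferring preferences between recommender systems. Pretender samples items independently and then inserts or removes items until exactly $K$ remain. Our key observation is that the error of a histogram is both its total surplus and its total deficit. Removal cannot increase a surplus, and insertion cannot increase a deficit, so the last step needs no probabilistic analysis. The Wasserstein guarantee then follows from one grid and one exponential moment. The guarantees for the maximum mean discrepancy (MMD) follow from one second moment. The algorithm is unchanged, the proofs are self-contained, and both regret bounds are stronger than the original ones.

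## 1 Introduction

A new user of a recommender system has no history and therefore receives poor recommendations. Sato [9] showed that users can repair this themselves by rating $K$ items whose distribution imitates their history on another service. The main result of [9] states that the algorithm Pretender does this nearly as well as the best $K$ items. Its regret is $O(K^{-1/2})$ for MMD and $O(K^{-1/(d+2)})$ for the Wasserstein distance.

However, the proof is long, particularly for the Wasserstein distance. It passes to the dual problem and constructs a covering of the class of Lipschitz functions. It then applies Bernstein's inequality separately to the sampling and to the postprocessing, and balances the resulting terms. We are not aware of a later proof.

In this paper, we show that none of these steps is needed. We move mass directly between the cells of a grid, and we bound the error of the final output by the error of the independent sample, deterministically and with no loss.

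We make three contributions.

- We prove the Wasserstein regret theorem [9, Theorem 3.15] from Markov's inequality and $e^y\le 1+y+y^2$, with fewer terms and smaller constants.
- We prove the MMD regret theorem [9, Theorem 3.5 and Corollary 3.6] with half the failure probability.
- We show that the bound on the optimal value [9, Theorem 3.8] follows from the same lemma as the MMD regret theorem.

## 2 Problem Setting

Let $x_1,\dots,x_N\in\mathcal X$ be the labeled items of the target service, and let $\mu_S$ be the empirical distribution of the user's $n$ source preferences. Fix $1\le K\le N$. For a set $D\subseteq[N]$ of any size and a weight vector $w$, we write

$$
\mu_D=\frac1K\sum_{j\in D}\delta_{x_j},\qquad \mu^w=\sum_{j=1}^N w_j\delta_{x_j}.
$$

Let $\rho$ be either MMD or the 1-Wasserstein distance $W_1$.

> **Problem (Preference Transfer [9]).**
> **Input:** $x_1,\dots,x_N$, $\mu_S$, and $K$.
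> **Output:** A set $D$ with $|D|=K$ such that $\rho(\mu_D,\mu_S)$ is close to $\mathrm{OPT}=\min_{|D'|=K}\rho(\mu_{D'},\mu_S)$.

Our $\mathrm{OPT}$ is $\mathrm{OPT}^{\text{combinatorial}}$ in [9]. Pretender takes three steps.

1. **Continuous Optimization.** Compute $\hat w$ by minimizing $\rho(\mu^w,\mu_S)$ over $\mathcal W=\{w\in[0,1/K]^N:\sum_jw_j=1\}$. For $W_1$, this linear program is solved exactly. For MMD, the Frank–Wolfe algorithm is run on the squared objective for $L\ge1$ iterations with step sizes $2/(t+2)$.
2. **Random Selection.** Draw independent $I_j\sim\mathrm{Bernoulli}(K\hat w_j)$, and let $A=\{j:I_j=1\}$.
3. **Postprocessing.** Remove items if $|A|>K$, or insert items if $|A|<K$, to obtain a set $D$ of size $K$.

The only property of the third step that we use is

$$
|D|=K,\qquad\text{and}\qquad D\subseteq A\ \text{ or }\ D\supseteq A. \tag{1}
$$

Our results therefore hold for the greedy rule of [9] and for every other rule.

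## 3 Analysis of Pretender

We first isolate the rounding problem and then treat each distance. Sections 3.2 and 3.3 can be read independently.

### 3.1 Formulating the Problem as Rounding

We allow the items to be random, which does not lengthen any proof and is useful in Theorem 3. Let $(x_j,I_j)$, $j\in[N]$, be independent random pairs in $\mathcal X\times\{0,1\}$. Let $A=\{j:I_j=1\}$, and suppose that $\mathbb E|A|=K$. Then $\nu=\mathbb E\mu_A$ is a probability measure. We call any random set $D$ that satisfies (1) a **rounding of $\nu$**. The output of Pretender is a rounding of $\mu^{\hat w}$, with constant $x_j$.

We write $\xi=\mu_A-\nu$ for the sampling error and $\sigma(f)=\int f\,d\sigma$ for integrals. All maps are assumed measurable, and $\delta\in(0,1)$ throughout.

### 3.2 Analysis for MMD

Let $\phi(x)=k(x,\cdot)$ be the feature map of a kernel $k$, so that $\mathrm{MMD}(\mu,\nu)=\|\mu(\phi)-\nu(\phi)\|$ in its reproducing kernel Hilbert space.

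**Assumption A (Bounded Kernel).** $\|\phi(x)\|^2\le B$ for all $x$.

**Lemma 1.** *Under Assumption A, every rounding $D$ of $\nu$ satisfies $\mathbb E\,\mathrm{MMD}(\mu_D,\nu)^2\le 4B/K$.*

*Proof.* The vector $K\xi(\phi)$ is the centered sum of the independent vectors $I_j\phi(x_j)$. Variances add, so

$$
\mathbb E\|\xi(\phi)\|^2\le\frac1{K^2}\sum_j\mathbb E\|I_j\phi(x_j)\|^2\le\frac BK. \tag{2}
$$

The same computation with the constant $\sqrt B$ in place of $\phi$ gives $B\,\mathbb E\,\xi(1)^2\le B/K$. By (1), the sets $D$ and $A$ differ in $\big||A|-K\big|=K|\xi(1)|$ items, each of which contributes a vector of norm at most $\sqrt B/K$. Hence

$$
\mathrm{MMD}(\mu_D,\nu)\le\|\xi(\phi)\|+\sqrt B\,|\xi(1)|.
$$

Square this, use $(a+b)^2\le2a^2+2b^2$, and take expectations. ∎

**Theorem 2.** *Under Assumption A, with probability at least $1-\delta$, the output of Pretender satisfies*

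$$
\mathrm{MMD}(\mu_D,\mu_S)\le\mathrm{OPT}+4\sqrt{\frac BL}+2\sqrt{\frac B{\delta K}}.
$$

*If $\epsilon>0$ and $L\ge16B/\epsilon^2$, then the best of $R$ independent roundings has MMD at most $\mathrm{OPT}+2\sqrt{2B/K}+\epsilon$ with probability at least $1-2^{-R}$.*

*Proof.* The usual Frank–Wolfe estimate, which we prove in Appendix A, gives $\mathrm{MMD}(\mu^{\hat w},\mu_S)\le\mathrm{OPT}+4\sqrt{B/L}$. By Lemma 1 and Markov's inequality, $\mathrm{MMD}(\mu_D,\mu^{\hat w})\le2\sqrt{B/(\delta K)}$ with probability at least $1-\delta$. Add the two bounds. For the second claim, take $\delta=1/2$ in each trial. ∎

The first claim is [9, Theorem 3.5] with $C=4\sqrt B$ and with $1-\delta$ in place of $1-2\delta$. The second is [9, Corollary 3.6], with a number of trials that does not depend on $\epsilon$ or $K$.

Lemma 1 also bounds $\mathrm{OPT}$ itself under the sampling model of [9].

**Assumption B (Bounded Density Ratio).** The source points are i.i.d. from $P$, the candidates $x_1,\dots,x_N$ are i.i.d. from $Q$, and $r=dP/dQ$ is at most $r^*$.

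**Theorem 3.** *Suppose that Assumptions A and B hold and that $K\le N/r^*$. With probability at least $1-2\delta$,*

$$
\mathrm{OPT}\le\sqrt{\frac B{\delta n}}+2\sqrt{\frac B{\delta K}},
$$

*and every $K$-set $D'$ with $\mathrm{MMD}(\mu_{D'},\mu_S)\le\mathrm{OPT}+\gamma$ satisfies*

$$
\mathrm{MMD}(\mu_{D'},P)\le\gamma+2\sqrt{\frac B{\delta n}}+2\sqrt{\frac B{\delta K}}.
$$

*Proof.* Given $x_j$, let $I_j=1$ with probability $Kr(x_j)/N\le1$, independently over $j$. Then $\mathbb E\mu_A=rQ=P$, so any $D$ that satisfies (1) is a rounding of $P$. Put $U=\mathrm{MMD}(\mu_S,P)$ and $V=\mathrm{MMD}(\mu_D,P)$.

Lemma 1 gives $\mathbb EV^2\le4B/K$. Eq. (2), applied to the $n$ source points with all of them selected, gives $\mathbb EU^2\le B/n$. By the triangle inequality, $\mathrm{OPT}\le U+V$ and $\mathrm{MMD}(\mu_{D'},P)\le\gamma+2U+V$. Apply Markov's inequality to $U^2$ and $V^2$. ∎

Taking $\gamma=0$ gives [9, Theorem 3.8] with $C_1=1$ and $C_2=2/\sqrt\delta$. Taking $\gamma$ from Theorem 2 covers the output of Pretender.

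### 3.3 Analysis for the Wasserstein Distance

We begin with histograms. Partition $\mathcal X$ into $M$ cells $C$. For a rounding $D$ of $\nu$, define the **unmatched mass**

$$
u=\underbrace{\sum_C\big(\mu_D(C)-\nu(C)\big)_+}_{\text{surplus}}=\underbrace{\sum_C\big(\nu(C)-\mu_D(C)\big)_+}_{\text{deficit}}. \tag{3}
$$

The two sums agree because both measures have total mass 1.

**Lemma 4.** *For every $t>0$, we have $\Pr(u>2t)\le2^Me^{-Kt^2}$.*

*Proof.* Since $u\le1$, we may assume that $t\le1$. If $D\subseteq A$, replacing $\mu_D$ by $\mu_A$ can only increase the surplus. If $D\supseteq A$, it can only increase the deficit. In either case,

$$
u\le\sum_C|\xi(C)|=\max_f\xi(f),
$$

where $f$ ranges over the $2^M$ functions that take a constant value $\pm1$ on each cell. For each such $f$,

$$
\mathbb E\,e^{tK\mu_A(f)}
\overset{\text{(a)}}{\le}\prod_j\Big(1+t\,\mathbb E[I_jf(x_j)]+t^2\,\mathbb EI_j\Big)
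\overset{\text{(b)}}{\le}e^{tK\nu(f)+t^2K},
$$

where (a) uses independence and $e^y\le1+y+y^2$ for $|y|\le1$, and (b) uses $1+y\le e^y$. Thus $\mathbb E\,e^{tK\xi(f)}\le e^{Kt^2}$, and Markov's inequality gives $\Pr(\xi(f)>2t)\le e^{-Kt^2}$. Sum over $f$. ∎

**Assumption C (Compact Domain).** The candidates lie in $[0,1]^d$, and the transport cost is the Euclidean distance.

**Theorem 5.** *Under Assumption C, with probability at least $1-\delta$, the output of Pretender satisfies*

$$
W_1(\mu_D,\mu_S)\le\mathrm{OPT}+4\sqrt d\,K^{-\frac1{d+2}}+2\sqrt{\frac dK\log\frac1\delta}.
$$

*Proof.* Let $\nu=\mu^{\hat w}$. Every $K$-set defines a point of $\mathcal W$, so $W_1(\nu,\mu_S)\le\mathrm{OPT}$. It remains to bound $W_1(\mu_D,\nu)$.

Let $q=\lfloor K^{1/(d+2)}\rfloor$, and partition the cube into $M=q^d$ cubes of side $1/q$. Inside each cell $C$, match mass $\min(\mu_D(C),\nu(C))$ of the two measures. This mass travels at most $\sqrt d/q$. Match the remaining mass $u$ arbitrarily. It travels at most $\sqrt d$. Hence

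$$
W_1(\mu_D,\nu)\le\sqrt d\,\Big(\frac1q+u\Big).
$$

Lemma 4 with $t=\sqrt{(M+\log(1/\delta))/K}$ shows that, with probability at least $1-\delta$,

$$
u\le2\sqrt{\frac MK}+2\sqrt{\frac1K\log\frac1\delta}.
$$

Finally, $1/q\le2K^{-1/(d+2)}$ and $\sqrt{M/K}\le K^{-1/(d+2)}$. ∎

For comparison, [9, Theorem 3.15] bounds the regret, with probability at least $1-2\delta$, by

$$
8\sqrt d\,K^{-\frac1{d+2}}+3\sqrt{\frac dK\log\frac1\delta}+\frac{\sqrt d}K\log\frac1\delta+11\sqrt d\,K^{-\frac2{d+2}}+6\sqrt{d\log\frac1\delta}\;K^{-\frac1{d+2}-\frac12}.
$$

Theorem 5 reduces the first two terms and removes the other three. It therefore implies the original theorem for all $K$, $d$, and $\delta$.

## 4 Discussions

### 4.1 Discussion on Simplicity

The table lists what each proof requires.

| Step | Proof in [9] | This paper |
|---|---|---|
| Reducing $W_1$ to a finite problem | Kantorovich–Rubinstein duality and a covering of the Lipschitz functions | Matching within grid cells |
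| Random selection for $W_1$ | Bernstein's inequality over the covering | One exponential moment over sign patterns |
| Postprocessing for $W_1$ | A second use of Bernstein's inequality | Surplus equals deficit |
| Resolution | Tuned to $K$, $d$, and $\delta$ | $q=\lfloor K^{1/(d+2)}\rfloor$ |
| MMD regret | Two tail bounds and a union bound | One second moment |
| Bound on $\mathrm{OPT}$ | A mixture decomposition, a tail bound for the number of usable items, and a cited MMD rate | Lemma 1 again |

The Wasserstein proof takes a different route from the original. Lemma 1 is closer to [9]: it merges the two variance estimates used there. Its additional benefit is that it allows random items, so Theorem 3 needs no new estimate.

### 4.2 The Exponent Is Not Tight

Lemma 4 holds for any partition. Applying it at all dyadic scales improves the rate for the same algorithm. The results above do not depend on this refinement.

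**Proposition 6.** *Under Assumption C with $d\ge3$, with probability at least $1-\delta$, the output of Pretender satisfies*

$$
W_1(\mu_D,\mu_S)\le\mathrm{OPT}+16\sqrt d\,K^{-1/d}+4\sqrt{\frac dK\log\frac1\delta}.
$$

The proof is in Appendix B.

### 4.3 Limitation: Inherited Assumptions

We keep the model of [9]. The two labels of an item count as separate candidates, and Assumption B treats the candidates as independent. The statement of [9, Theorem 3.8] does not specify how its constants depend on the failure probability. Our $C_2$ depends on it polynomially, and we have not tried to optimize this.

## 5 Related Work

### 5.1 Quadrature and Rounding

The problem, the algorithm, and the original guarantees are due to Sato [9]. Independent rounding of a relaxation goes back to Raghavan and Thompson [8]. The variance computation (2) is the classical one behind Maurey's lemma [7]. The selection rule in Theorem 3 is von Neumann's rejection sampling, and Appendix A follows Jaggi [6].

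Pivotal sampling [3] returns exactly $K$ items and avoids postprocessing, but it is a different algorithm. Greedy MMD quantization [10] also chooses from a finite pool, but it may choose an item repeatedly.

### 5.2 Empirical Measures in the Wasserstein Distance

The rate $K^{-1/d}$ for i.i.d. samples is due to Dudley [4]. Matching mass within cells, at one scale or at many, is a standard technique [1, 2]; see also [12, Proposition 1]. The union bound over $2^M$ patterns is the idea of the Bretagnolle–Huber–Carol inequality for multinomial counts [11, Appendix A.6].

The argument closest to Lemma 4 is in Fournier and Guillin [5, proof of Proposition 8]. They derive the analogous exponential moment for a Poisson process and remove the randomness of the sample size in a separate section.

These results do not apply directly to Pretender, whose items have unequal inclusion probabilities and are then edited by a data-dependent rule. Our contribution is to observe that (1) and (3) make this editing harmless, so that the elementary histogram argument is enough.

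## 6 Conclusion

We have reproved the guarantees of Pretender from two short lemmas.

- One second moment gives both the MMD regret and the bound on the optimal value (Section 3.2).
- The equality of surplus and deficit, together with one exponential moment, gives the Wasserstein regret (Section 3.3).
- The same histogram lemma improves the Wasserstein rate to $O(K^{-1/d})$ for $d\ge3$ (Section 4.2).

All of these results hold for every rule that fixes the sample size by insertion or removal.

## A Proof of the Frank–Wolfe Estimate

Let $g(w)=\|\mu^w(\phi)-\mu_S(\phi)\|^2$. Every $K$-set defines a point of $\mathcal W$, so $\min_{\mathcal W}g\le\mathrm{OPT}^2$. Starting from $w^{(0)}\in\mathcal W$, the algorithm sets

$$
w^{(t+1)}=w^{(t)}+\eta_t\big(s^{(t)}-w^{(t)}\big),\qquad \eta_t=\frac2{t+2},
$$

where $s^{(t)}$ minimizes $\langle\nabla g(w^{(t)}),s\rangle$ over $s\in\mathcal W$.

Put $h_t=g(w^{(t)})-\min_{\mathcal W}g$. Convexity gives $\langle\nabla g(w^{(t)}),s^{(t)}-w^{(t)}\rangle\le-h_t$. Assumption A gives $\|\mu^s(\phi)-\mu^w(\phi)\|^2\le4B$ for all $s,w\in\mathcal W$. Expanding the square therefore yields

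$$
h_{t+1}\le(1-\eta_t)h_t+4B\eta_t^2.
$$

In particular, $h_1\le4B\le16B/3$. If $h_t\le16B/(t+2)$, then

$$
h_{t+1}\le\frac{16B(t+1)}{(t+2)^2}\le\frac{16B}{t+3}.
$$

By induction, $\hat w=w^{(L)}$ satisfies $g(\hat w)\le\mathrm{OPT}^2+16B/L$. Taking square roots gives $\mathrm{MMD}(\mu^{\hat w},\mu_S)\le\mathrm{OPT}+4\sqrt{B/L}$. ∎

## B Proof of Proposition 6

As in Theorem 5, it suffices to bound $W_1(\mu_D,\nu)$ for $\nu=\mu^{\hat w}$. Choose the integer $J\ge0$ with $2^J\le K^{1/d}<2^{J+1}$. For $0\le l\le J$, let $u_l$ be the unmatched mass (3) for the dyadic partition into $M_l=2^{ld}$ cubes. Note that $u_0=0$.

Match as much mass as possible inside the cells of level $J$. Match as much of the remainder as possible inside the cells of level $J-1$, and continue down to level 0. A match inside a cell removes equal mass from both measures in every cell that contains it. The mass left after level $l$ is therefore exactly $u_l$. At level $l-1$, we match at most this mass, over a distance of at most $\sqrt d\,2^{1-l}$. Hence

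$$
W_1(\mu_D,\nu)\le\sqrt d\,\Big(2^{-J}+\sum_{l=1}^J2^{1-l}u_l\Big).
$$

Apply Lemma 4 at each level $l\ge1$ with $t=\sqrt{(M_l+\log(1/\delta))/K}$. The $M_l$ are distinct integers that are at least 8, so the total failure probability is at most $\delta\sum_{i\ge8}(2/e)^i<\delta$. Outside this event,

$$
\sum_{l=1}^J2^{1-l}u_l
\le\frac4{\sqrt K}\sum_{l=1}^J2^{l(d/2-1)}+4\sqrt{\frac1K\log\frac1\delta}
\overset{\text{(a)}}{\le}14K^{-1/d}+4\sqrt{\frac1K\log\frac1\delta}.
$$

For (a), the geometric series has ratio at least $\sqrt2$, so its sum is at most $2^{J(d/2-1)}/(1-2^{-1/2})\le3.5\,K^{1/2-1/d}$. Adding $2^{-J}\le2K^{-1/d}$ completes the proof. ∎
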